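\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amsopn, amssymb, enumerate}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage[colorlinks,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}

\def\FullBox{\hbox{\vrule width 8pt height 8pt depth 0pt}}
\newcommand{\QED}{\;\;\;\FullBox}
\newenvironment{Proof}{\noindent{\bf Proof:~~}}{\hfill\QED\medbreak}
\newcommand{\BPF}{\begin{Proof}} \newcommand{\EPF}{\end{Proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\text{Var}}
\renewcommand{\Pr}{{\rm Pr}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator\Inf{Inf}
\DeclareMathOperator\dist{dist}

\title{An Exact Converse of Talagrand's Influence Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In~\cite{KLSSS15} it was shown that a sequence with a large Talagrand sum bounds from above the influences of some roughly balanced Boolean function. We show that these bounds can be turned into equalities. Namely, let $0<\mu\le 1/2$ and $(2-\eps)\mu\ge a_1\ge\cdots\ge a_n>0$ satisfy $\sum_j a_j/(1-\log a_j)\ge C(\eps)\mu$. Assume a necessary parity condition, and assume that for each $s<n$ the terms with $j>s$ add up to at least $s^{10}2^{-s}$ or to at least half of the sum. Then some Boolean function $f$, in general not monotone, has $\E[f]=\mu$ and $\Inf_j[f]=a_j$ for every $j$. We also determine, up to a universal constant and with no condition on the tails, which sequences bound the influences of a monotone function with a given exact expectation.
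\end{abstract}

\section{Introduction}

The theorem of Kahn, Kalai and Linial \cite{KKL88} says that every Boolean function $f$ on $n$ variables has a variable of influence $\Omega(\Var[f]\cdot\log n/n)$, a bound matched by the tribes function of Ben-Or and Linial \cite{BL}. It was extended to product spaces in \cite{BKK+92}, and it led to results on sharp thresholds \cite{FK96} and on juntas \cite{Fri98}. Talagrand \cite{Tal94} found a form that takes all the influences into account: for a universal constant $K>0$,
\begin{equation}\label{eq:tal}
\sum_{j=1}^n \frac{\Inf_j[f]}{1-\log\Inf_j[f]}\ge K\cdot \Var[f] .
\end{equation}

Klein, Levi, Safra, Shikhelman and Spinka \cite{KLSSS15} proved a one-sided converse. If the \emph{Talagrand sum} $\sum_j a_j/(1-\log a_j)$ of $a_1,\dots,a_n\in(0,1]$ is at least $2\ln 2+8\ln\frac1{1-\mu}$, then a tribes function with unequal tribes has expectation in $[\mu,\frac34\mu+\frac14]$ and satisfies $\Inf_j[f]<a_j$ for all $j$. This leaves open which sequences actually \emph{are} sequences of influences. For the normalized influences of voting games, the analogous question is the inverse Banzhaf problem. There, Alon and Edelman \cite{AE10} showed that a vector concentrated on a few coordinates can be approximated only if it is close to the vector of a game on those coordinates.

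We prove a converse in which the expectation and all $n$ influences are attained exactly (Theorem~\ref{thm:main}). For expectation $\mu\le1/2$, it requires a Talagrand sum of at least $C(\eps)\mu$, the bound $a_j\le(2-\eps)\mu$, a parity condition, and a lower bound on the tails of the Talagrand sum. The first three requirements are necessary, up to the values of the constants. The last one rules out obstructions of the Alon--Edelman type, and for some $\mu$ it is necessary up to a polynomial factor. Under the same parity and tail conditions, if all the $a_j$ are small, then a Talagrand sum of $\ln2+o(1)$ suffices for a balanced function (Theorem~\ref{thm:small}). This is the Talagrand sum of tribes, whereas \cite{KLSSS15} asks for $10\ln 2$. The functions in these two theorems need not be monotone. For monotone functions we solve the one-sided problem with an exact expectation, up to a universal constant (Theorem~\ref{thm:mono}).

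The idea of grouping variables into tribes according to the numbers $a_j$ is taken from \cite{KLSSS15}. To reach exact values we combine it with two methods from extremal combinatorics: the nibble of R\"odl \cite{Rod85}, and absorption as in R\"odl, Ruci\'nski and Szemer\'edi \cite{RRS06}.

\section{Main Result}

We consider Boolean functions $f\colon\{0,1\}^n\to\{0,1\}$, with the uniform measure on $\{0,1\}^n$. The \emph{influence} of the $j$-th variable is $\Inf_j[f]\eqdef\Pr[f(x)\ne f(x^j)]$, where $x^j$ is obtained from $x$ by flipping coordinate $j$. Changing $f$ on a set of measure $t$ changes each influence by at most $2t$. For $S\subseteq\{1,\dots,n\}$, an \emph{$S$-cube} is one of the $2^{|S|}$ subcubes obtained by fixing the coordinates in $S$. We write $\log$ for $\log_2$, and put
\[ \psi(t)\eqdef\frac{t}{1-\log t},\qquad \tau_s(a)\eqdef\sum_{j=s+1}^n\psi(a_j), \]
with $\psi(0)=0$. Thus $\tau_0(a)$ is the Talagrand sum of $a=(a_1,\dots,a_n)$. On $[0,1]$ the function $\psi$ is increasing, $\psi(t)\le t$, and $\psi(tt')\ge\psi(t)\psi(t')$.

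Let $0<\mu\le1/2$ and $1\ge a_1\ge\cdots\ge a_n>0$. We call $(\mu,a)$ \emph{admissible} if
\begin{enumerate}[({A}1)]
\item $2^n\mu$ and $2^{n-1}a_1,\dots,2^{n-1}a_n$ are integers of the same parity, and
\item $\tau_s(a)\ge\min\{\tau_0(a)/2,\ s^{10}2^{-s}\}$ for all $1\le s<n$.
\end{enumerate}
Condition (A1) holds for the expectation and influences of every Boolean function. Indeed, $2^{n-1}\Inf_j[f]$ counts the edges in direction $j$ that contain exactly one of the $2^n\E[f]$ ones of $f$. Condition (A2) holds, for example, if $a_j\ge j^{12}2^{-j}$ whenever the first $j-1$ terms make up more than half of the Talagrand sum. We return to it at the end of the paper.

\begin{thm}\label{thm:main}
For every $0<\eps\le1$ there is a constant $C$ with the following property. If $(\mu,a)$ is admissible, $a_1\le(2-\eps)\mu$ and
\[ \sum_{j=1}^n\frac{a_j}{1-\log a_j}\ge C\mu, \]
then there is a Boolean function $f$ on $n$ variables such that
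\[ \E[f]=\mu\qquad\text{and}\qquad \Inf_j[f]=a_j\quad\text{for all }1\le j\le n . \]
\end{thm}

Every function of expectation $\mu\le1/2$ has influences at most $2\mu$ and, by \eqref{eq:tal}, Talagrand sum at least $K\mu/2$. One cannot take $\eps=0$. For large $n$, the pair $\mu=1/2$, $a=(1,\dots,1,1/2)$ is admissible. But a function whose first $n-1$ influences equal $1$ is the sum modulo $2$ of $x_1,\dots,x_{n-1}$ and a function of $x_n$, so its last influence is $0$ or $1$.

\medbreak
\BPF
We use tribes to build a function that falls slightly short of the target. We then add random subcubes to it in rounds, halving the error in each round, and correct the final error one vertex or edge at a time. The tribes are supplied by the following version of the grouping in \cite{KLSSS15}.

\begin{claim}\label{clm:tribes}
Let $d\ge1$ be an integer and let $0<b_j\le\beta\le1/2$ for $j\in J$. There are disjoint sets $P\subseteq J$, called tribes, with weights $\omega_P\eqdef2^{-|P|/d}$, such that $\omega_P\le b_j$ for all $j\in P$ and
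\[ \sum_P\omega_P\ge\frac1{2d}\sum_{j\in J}\psi(b_j)-2\beta . \]
\end{claim}

\BPF
For $k\ge1$, form $\lfloor|J_k|/(dk)\rfloor$ tribes of size $dk$ from the set $J_k=\{j:2^{-k}\le b_j<2^{1-k}\}$. Since $\psi(b_j)\le2^{1-k}/k$ on $J_k$, their total weight is at least $\frac1{2d}\sum_{j\in J_k}\psi(b_j)-2^{-k}$. Now sum over the nonempty $J_k$, for all of which $2^{-k}\le\beta$.
\EPF

We next choose a way to measure the error. For a Boolean function $f$, let
\[ p(f)\eqdef\Pr[f(x)=0],\qquad q_j(f)\eqdef\Pr[f(x)=f(x^j)=0]=p(f)-\tfrac12\Inf_j[f]. \]
The target values of these quantities are $p^*\eqdef1-\mu$ and $q_j^*\eqdef p^*-a_j/2$. Define the \emph{residuals} $r_0(f),\dots,r_n(f)$ by
\begin{equation}\label{eq:res}
p(f)=p^*e^{r_0(f)},\qquad q_j(f)=q_j^*e^{r_0(f)+r_j(f)} .
\end{equation}
With $u(y)\eqdef-\ln(1-y)$, this means that for $j\ge1$,
\begin{equation}\label{eq:res2}
r_j(f)=u\Big(1-\frac{q_j^*}{p^*}\Big)-u\Big(\frac{\Inf_j[f]}{2p(f)}\Big).
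\end{equation}
The derivative of $u$ lies between $1$ and $2$ on $[0,1/2]$. The following claim is the main part of the proof.

\begin{claim}\label{clm:complete}
For every $0<\sigma\le1/4$ there is $L\ge1$ such that the following holds. Let $(\mu,a)$ be admissible, with $q_j^*\ge\sigma$ for all $j$. Let $g$ be a Boolean function with $0<\Lambda\eqdef r_0(g)\le2^{-L}$, and put $b_j\eqdef\min\{a_j,\Lambda\}$. Suppose that
\begin{enumerate}[(a)]
\item $\sigma b_j\le r_j(g)\le\Lambda/2$ for all $1\le j\le n$, and
\item $\tau_0(b)\ge L\Lambda$, and $\tau_s(b)\ge\min\{L\Lambda,\ s^92^{-s}\}$ for all $1\le s<n$.
\end{enumerate}
Then some Boolean function has expectation $\mu$ and influences $a_1,\dots,a_n$.
\end{claim}

\BPF
In this proof the constants in $O(\cdot)$ depend only on $\sigma$, and $L$ is sufficiently large in terms of $\sigma$. Let $\ell_0\eqdef\log(1/\Lambda)\ge L$. From $L\Lambda\le\tau_0(b)\le n\psi(\Lambda)$ we get $n\ge L\ell_0$. Since $\tau_{n-1}(b)\le b_n\le\Lambda$, the case $s=n-1$ of (b) gives
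\begin{equation}\label{eq:bn}
b_n\ge n^92^{-n}.
\end{equation}

\medbreak\noindent\emph{Step 1: preparing the final correction.}
Choose greedily $2n^6$ points of the cube, called \emph{sites}, at mutual Hamming distance at least $5$. This is possible since $2n^6(n+1)^4\le2^n$. Let $g_0$ equal $1$ on the balls of radius $2$ around the sites, and equal $g$ elsewhere. Then $g_0$ and $g$ differ on at most $2n^8$ points. We aim slightly beyond the target, at
\[ \tilde p\eqdef p^*-(n+1)\Delta\ge\frac13,\qquad \tilde q_j\eqdef q_j^*-\Delta\ge\frac\sigma2,\qquad\text{where }\Delta\eqdef n^52^{-n}. \]
For the rest of the proof of the claim, the residuals are defined by \eqref{eq:res} with $\tilde p,\tilde q_j$ in place of $p^*,q_j^*$. The new residuals of $g_0$ differ from the old residuals of $g$ by $O(n^82^{-n})$, which is $O(b_n/n)$ by \eqref{eq:bn}.

\medbreak\noindent\emph{Step 2: the invariant.}
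The rounds are indexed by $\ell=\ell_0,\ell_0+1,\dots$. Put $\kappa\eqdef\sigma/256$, and in round $\ell$ write
\[ \lambda\eqdef2^{-\ell},\qquad \delta\eqdef\frac\lambda\ell,\qquad \gamma_\ell\eqdef\frac1{\ell^2}+\frac{7\lambda}{L\Lambda}. \]
Define $\beta_j(\ell_0)\eqdef\sigma b_j/2$ and
\[ \beta_j(\ell+1)\eqdef\begin{cases}\beta_j(\ell)-2\kappa\lambda&\text{if }b_j\ge\lambda/8,\\ \beta_j(\ell)-20\gamma_\ell b_j&\text{otherwise.}\end{cases} \]
The decrements of the first kind add up to at most $32\kappa b_j=\sigma b_j/8$. So do those of the second kind, since $\sum_\ell\gamma_\ell\le16/L$. Hence $\beta_j(\ell)\ge\sigma b_j/4$ for all $\ell$. We call $f$ \emph{$\ell$-good} if
\[ |r_0(f)-\lambda|\le\delta\quad\text{and}\quad \min\{\lambda-11\delta,\ \beta_j(\ell)\}\le r_j(f)\le\lambda-9\delta\quad\text{for all }1\le j\le n. \]
All the residuals of such a function are positive. By (a), Step~1 and the bound $n\ge L\ell_0$, the function $g_0$ is $\ell_0$-good.

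In Steps 3--5 we assume that $f$ is $\ell$-good and that $\ell\le n-4\log n-2$, and we find an $(\ell+1)$-good function $f'\ge f$. Let $\lambda'=\lambda/2$ and $\delta'=\lambda'/(\ell+1)$, so that $\delta/4\le\delta'\le\delta/2$.

\medbreak\noindent\emph{Step 3: a random set of coordinates.}
Let $h$ be the number of indices $j$ with $b_j\ge\lambda/8$. The amounts by which we intend to lower the residuals are
\[ w_0\eqdef r_0(f)-\lambda',\qquad w_j\eqdef\max\{r_j(f)-\lambda'+10\delta',\ \kappa\lambda\}\quad(1\le j\le h). \]
Since $f$ is $\ell$-good, $|w_0-\lambda/2|\le\delta$ and $w_j\le\lambda/2-4\delta$. Thus $\pi_j\eqdef w_j/w_0$ lies in $[\kappa,1]$. Let $R$ be a random set that contains each $j\le h$ independently with probability $\pi_j$. In the third of the cases below we add some further coordinates to $R$. We show that in each case
\begin{equation}\label{eq:V}
V\eqdef\E\big[2^{-|R|}\big]\quad\text{satisfies}\quad (h+1)V=O(\lambda\ell^{-3}).
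\end{equation}
Put $m\eqdef\lceil\ell+4\log\ell\rceil$, and note that $m<n$.

\emph{Case 1: $h\ge8\ell/\kappa$.} Here $V=\prod_{j\le h}(1-\pi_j/2)\le e^{-\kappa h/2}\le\lambda^2e^{-\kappa h/4}$. Hence $(h+1)V=O(\lambda^2)$.

\emph{Case 2: $h<8\ell/\kappa$ and $b_m\ge4\lambda/\sigma$.} Here $m\le h$, and $\beta_j(\ell)\ge\lambda$ for all $j\le m$. For these $j$ we get $r_j(f)\ge\lambda-11\delta$, so $w_j\ge\lambda/2-11\delta$ and $\pi_j\ge1-24/\ell$. Hence $V\le2^{-m}(1+24/\ell)^m=O(\lambda\ell^{-4})$.

\emph{Case 3: $h<8\ell/\kappa$ and $b_m<4\lambda/\sigma$.} Let $B\eqdef\min\{L\Lambda,\ell^5\lambda/2\}\ge L\lambda$. By (b) we have $\tau_m(b)\ge B$, and therefore
\[ \tau_h(b)\ge\tau_m(b)-h\,\psi(4\lambda/\sigma)\ge B-O(\lambda). \]
Apply Claim~\ref{clm:tribes} to the numbers $b_j$, $j>h$, with $d=3$ and $\beta=\lambda/8$. The total weight $W$ of the tribes is at least $B/6-O(\lambda)\ge B/7$. Add one tribe to $R$, independently of the previous choices, taking $P$ with probability $\omega_P/W$. Then $V\le\max_P\omega_P^3\le\lambda^3$, which gives \eqref{eq:V}. We also record that
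\begin{equation}\label{eq:wP}
w_P\eqdef w_0\,\omega_P/W\le7\lambda\,\omega_P/B\le\gamma_\ell\,\omega_P .
\end{equation}

\medbreak\noindent\emph{Step 4: adding random subcubes.}
For every set $S$ of coordinates, let $w(S)\eqdef w_0\Pr[R=S]$, and select each $S$-cube with probability $1-e^{-w(S)}\le w(S)$. All selections are independent. Let $f'$ equal $1$ on the selected cubes and equal $f$ elsewhere. A point lies in exactly one $S$-cube. An edge $\{x,x^j\}$ meets two $S$-cubes if $j\in S$, and one otherwise. Therefore, averaging over the selections, for $1\le j\le h$,
\[ \E[p(f')]=p(f)e^{-w_0}=\tilde p\,e^{\lambda'},\qquad \E[q_j(f')]=q_j(f)e^{-w_0-w_j}=\tilde q_j\,e^{\lambda'+r_j(f)-w_j}. \]
These expectations are at least $\sigma/2$, because $r_j(f)-w_j\ge-\kappa\lambda$.

Suppose that a random variable is a function of independent bits, where the $i$-th bit is $1$ with probability $t_i$ and can change the value by at most $c_i$. By the Efron--Stein inequality \cite{ES81,Ste86}, its variance is at most $\sum_it_ic_i^2$. The selection of one $S$-cube changes $p(f')$ and $q_j(f')$ by at most $2^{1-|S|}$. So each of them has variance at most
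\[ \sum_S2^{|S|}\,w(S)\,4^{1-|S|}=4w_0V\le4\lambda V . \]
By Chebyshev's inequality and \eqref{eq:V}, except with probability $O((h+1)\lambda V/\delta^2)=O(1/\ell)$, all of $p(f'),q_1(f'),\dots,q_h(f')$ are within a factor $1\pm\delta'/4$ of their expectations. In that event,
\begin{equation}\label{eq:head}
|r_0(f')-\lambda'|\le\delta'\qquad\text{and}\qquad |r_j(f')-(r_j(f)-w_j)|\le\delta'\quad(1\le j\le h).
\end{equation}

In Case 3, let $X_P$ be the sum of the measures of the selected $S$-cubes with $S\supseteq P$. Its expectation is at most $w_P$, and its variance is at most $w_P\omega_P^3$. By \eqref{eq:wP} and Chebyshev's inequality,
\[ \Pr[X_P>2\gamma_\ell\,\omega_P]\le w_P\,\omega_P/\gamma_\ell^2\le w_P\lambda\ell^4\le w_P . \]
These probabilities add up to at most $w_0\le\lambda$. We may therefore fix an outcome in which \eqref{eq:head} holds and, in Case 3, $X_P\le2\gamma_\ell\,\omega_P$ for every tribe $P$.

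Let $j>h$, so that $a_j=b_j<\lambda/8$. An $S$-cube of measure $t$ with $j\in S$ raises the influence of $j$ by at most $2t$, and one with $j\notin S$ does not raise it. Since $\omega_P\le a_j$ for $j\in P$, in all three cases
\begin{equation}\label{eq:tail}
\Inf_j[f']\le\Inf_j[f]+4\gamma_\ell\,a_j\qquad(j>h).
\end{equation}

\medbreak\noindent\emph{Step 5: $f'$ is $(\ell+1)$-good.}
The condition on $r_0$ is part of \eqref{eq:head}. For $1\le j\le h$ we have $r_j(f)-w_j=\min\{\lambda'-10\delta',\ r_j(f)-\kappa\lambda\}$. So \eqref{eq:head} and $\delta'\le\kappa\lambda$ give
\[ \min\{\lambda'-11\delta',\ r_j(f)-2\kappa\lambda\}\le r_j(f')\le\lambda'-9\delta'. \]
As $f$ is $\ell$-good, $r_j(f)-2\kappa\lambda\ge\min\{\lambda',\beta_j(\ell+1)\}$, which settles these $j$.

For $j>h$, put $\tilde y=1-\tilde q_j/\tilde p$, $y=\Inf_j[f]/(2p(f))$ and $y'=\Inf_j[f']/(2p(f'))$. As in \eqref{eq:res2},
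\[ r_j(f)=u(\tilde y)-u(y),\qquad r_j(f')=u(\tilde y)-u(y'). \]
We have $y\le\tilde y\le a_j/(2\tilde p)\le3a_j/2$. Hence both residuals are at most $u(\tilde y)\le2a_j<\lambda/4$. This gives the required upper bound on $r_j(f')$, and it also shows that $r_j(f)\ge\beta_j(\ell)$. Next, $p(f')\ge1/3$ and $p(f)/p(f')\le e^\lambda\le1+2\lambda$. By \eqref{eq:tail} and $\lambda\le\gamma_\ell$,
\[ y'\le(1+2\lambda)y+6\gamma_\ell\,a_j\le y+10\gamma_\ell\,a_j\le1/2 . \]
Thus $r_j(f')\ge r_j(f)-20\gamma_\ell\,a_j\ge\beta_j(\ell+1)$, as required.

\medbreak\noindent\emph{Step 6: the final correction.}
Iterating, we obtain an $\ell$-good function $f\ge g_0$ with $\lambda<4n^42^{-n}$. Its residuals are positive and satisfy $r_0(f)+r_j(f)\le2\lambda\le\Delta$. Hence $p(f)-\tilde p$ and all the differences $q_j(f)-\tilde q_j$ lie in $[0,\Delta]$, and so
\[ N\eqdef2^n(p^*-p(f))\in[n^6,\ n^6+n^5],\qquad N_j\eqdef2^{n-1}(q_j^*-q_j(f))\in[0,\ n^5/2]. \]
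These are integers. Indeed, $2^{n-1}q_j(f)$ is the number of edges in direction $j$ on which $f$ vanishes, and $2^{n-1}q_j^*=2^{n-1}-\frac12(2^n\mu+2^{n-1}a_j)$ is an integer by (A1). Moreover, $2\sum_jN_j\le N\le2n^6$.

The function $f$ still equals $1$ on the disjoint balls around the sites. For each $j$, take $N_j$ sites $z$ and set $f(z)=f(z^j)=0$. At $N-2\sum_jN_j$ further sites $z$, set only $f(z)=0$. No site is used twice, and at most $N$ sites are needed. All neighbors of a modified point lie in the ball of its site. So we have created exactly $N$ zeros and, for each $j$, exactly $N_j$ edges in direction $j$ on which $f$ vanishes. The new function has $p=p^*$ and $q_j=q_j^*$ for all $j$, which proves the claim.
\EPF

It remains to construct a function $g$ to which Claim~\ref{clm:complete} applies. We let tribes choose among parity functions.

\begin{claim}\label{clm:coarse}
Let $0<\eta\le1/12$ and let $C$ be sufficiently large in terms of $\eta$. Suppose that $\mu\le1/2$, that $0<a_j\le2\mu$ for all $j$, and that $\tau_0(a)\ge C\mu$. If $0\le\mu'\le\mu$ and $0\le a_j'\le2\mu'$ for all $j$, then there is a Boolean function $g$ with
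\[ |\E[g]-\mu'|\le2\eta\mu\qquad\text{and}\qquad a_j'-6\eta\mu\le\Inf_j[g]\le a_j'+2\eta a_j\quad\text{for all }j . \]
\end{claim}

\BPF
Apply Claim~\ref{clm:tribes} to the numbers $\eta a_j$, with $d=1$ and $\beta=2\eta\mu$. We get tribes $P_1,P_2,\dots$ of total weight at least $\psi(\eta)C\mu/2-4\eta\mu\ge2\mu\ln(1/\eta)$. Let $i(x)$ be the first $i$ such that $x$ is all ones on $P_i$, or $\infty$ if there is none, and let $t_i\eqdef\Pr[i(x)\le i]$. The sequence $0=t_0<t_1<\cdots$ has steps of size at most $2\eta\mu$. Its last term is at least $1-\eta^{2\mu}\ge2\mu(1-\eta)$, by concavity. Thus, for every $t\in[0,2\mu]$, the largest $t_i$ not exceeding $t$ is at least $t-2\eta\mu$.

Let $k$ be the largest index with $t_k\le2\mu'$. Given bits $\xi_1,\dots,\xi_k$, put $g(x)=0$ if $i(x)>k$, and
\[ g(x)\eqdef\xi_i\oplus\bigoplus_{j\,:\,a_j'\ge t_i}x_j\qquad\text{if }i(x)=i\le k . \]
The event $i(x)\ne i(x^j)$ requires $j$ to lie in a tribe whose other variables all equal $1$, so it has probability at most $2\eta a_j\le4\eta\mu$. Outside this event, $g(x)\ne g(x^j)$ holds exactly when $i(x)$ is finite and $t_{i(x)}\le a_j'$. The probability of the latter condition lies in $[a_j'-2\eta\mu,\ a_j']$. This proves the bounds on the influences, for any choice of the bits.

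Now switch the bits from all zeros to all ones, one at a time. Each switch changes $\E[g]$ by at most $2\eta\mu$, and the first and last values add up to $t_k$. So at some moment $\E[g]$ is within $\eta\mu$ of $t_k/2$, and hence within $2\eta\mu$ of $\mu'$.
\EPF

We can now prove the theorem. Since $q_j^*\ge1-(2-\eps/2)\mu\ge\eps/4$, we may take $\sigma=\eps/6$ in Claim~\ref{clm:complete}. Let $L$ be the constant that it provides, and put
\[ \rho\eqdef\min\{2^{-L},\eps/6\},\qquad\theta\eqdef\rho\mu,\qquad v_j\eqdef u\Big(\frac{a_j}{2p^*}\Big)\ge\frac{a_j}2 . \]
Define $\mu'$ and $a_j'$ by
\[ 1-\mu'=p^*e^\theta,\qquad u\Big(\frac{a_j'}{2(1-\mu')}\Big)=\max\{v_j-\theta/4,\ 0\}. \]
Then $(1-2\rho)\mu\le\mu'\le\mu$ and $a_j'\le e^\theta a_j\le(1+\rho)(2-\eps)\mu\le2\mu'$. Let $g$ be given by Claim~\ref{clm:coarse}. The numbers $p(g)$ and $q_j(g)$ are within $5\eta\mu$ of $1-\mu'$ and $1-\mu'-a_j'/2$, respectively, and the latter two numbers are at least $\eps/4$. So, if $\eta$ is small enough in terms of $\eps$, then $\Lambda=r_0(g)$ and the other residuals satisfy
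\[ |\Lambda-\theta|\le\theta/20,\qquad\big|r_j(g)-\min\{v_j,\theta/4\}\big|\le\theta/20 . \]
In particular, $0<\Lambda\le2^{-L}$ and $r_j(g)\le\Lambda/2$. If $v_j\ge\theta/4$, then $r_j(g)\ge\theta/5\ge\Lambda/6$. Otherwise $a_j'=0$ and $\Inf_j[g]\le2\eta a_j$, so \eqref{eq:res2} gives $r_j(g)\ge a_j/2-4\eta a_j\ge a_j/6$. This verifies (a).

For (b), note that $b_j\ge\rho a_j/3$. Hence $\tau_s(b)\ge c\,\tau_s(a)$, where $c=\psi(\rho/3)$. Take $C\ge4L/c$, so that $cC\mu/2\ge L\Lambda$. If $s\le C/4$, then $\tau_s(a)\ge C\mu-2\mu s\ge C\mu/2$. If $s>C/4$, then $cs\ge1$, and (A2) gives $\tau_s(b)\ge\min\{L\Lambda,s^92^{-s}\}$. Thus (b) holds as well, and Claim~\ref{clm:complete} yields the theorem.
\EPF

\section{Further Results}

When all the $a_j$ are small compared with $\mu$, passing from upper bounds to equalities costs only a factor of $1+\eps$.

\begin{thm}\label{thm:small}
For every $0<\eps\le1$ there is a constant $C$ with the following property. Let $(\mu,a)$ be admissible, with $a_1\le\mu/C$. Suppose that one of the following holds:
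\begin{enumerate}[(i)]
\item some Boolean function $f_0$ has $|\E[f_0]-\mu|\le a_1$ and $\Inf_j[f_0]\le(1-\eps)a_j$ for all $j$;
\item $\tau_0(a)\ge(2+\eps)(1-\mu)\ln\frac1{1-\mu}$.
\end{enumerate}
Then there is a Boolean function $f$ with $\E[f]=\mu$ and $\Inf_j[f]=a_j$ for all $1\le j\le n$.
\end{thm}

\BPF
Throughout, $C$ is large in terms of $\eps$. Assume (i). Then $\Var[f_0]\ge\mu/8$, so \eqref{eq:tal} gives $\tau_0(a)\ge KCa_1/8$. Claim~\ref{clm:tribes}, applied to the numbers $\eps a_j/8$ with $d=1$, therefore gives tribes of total weight at least $11a_1$.

We lower $f_0$, treating the tribes in turn. In the turn of $P$, we set the function to $0$ on one $P$-cube after another, until its expectation has dropped by at least $\omega_P$ during this turn. We stop altogether as soon as the expectation is at most $\mu-10a_1$. This must happen, since the $P$-cubes cover the cube and the total weight is at least $11a_1$. The turn of $P$ changes the function on a set of measure at most $2\omega_P$, and it raises no influence outside $P$. So the final function $g$ satisfies
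\[ 10a_1\le\mu-\E[g]\le11a_1,\qquad\Inf_j[g]\le(1-\eps/2)a_j . \]
Hence $\Lambda=r_0(g)$ lies in $[5a_1,22a_1]$, and $\min\{a_j,\Lambda\}=a_j$. By \eqref{eq:res2} and $p(g)\ge p^*\ge1/2$,
\[ \frac{\eps a_j}4\le\frac{a_j-\Inf_j[g]}{2p^*}\le r_j(g)\le u(a_j)\le\frac\Lambda2 . \]
This is condition (a) of Claim~\ref{clm:complete} with $\sigma=\eps/4$. For large $C$ we also have $q_j^*\ge1/4$, $\Lambda\le2^{-L}$ and $\tau_0(a)/2\ge L\Lambda$, so (b) follows from (A2). The claim now gives $f$.

Next assume (ii), and let $\eta=\eps/20$. It suffices to show that (i) holds with $\eta$ in place of $\eps$. For $i\ge0$, let $c_i=(1-\eta)^ia_1$ and $J_i=\{j:c_{i+1}<a_j\le c_i\}$. From $J_i$ form $\lfloor|J_i|/k_i\rfloor$ disjoint blocks of size
\[ k_i\eqdef\Big\lceil\log\frac2{\eta c_i}\Big\rceil\le(1+\eta)(1-\log c_i). \]
The interval $[(1-4\eta)c_i/(2p^*),\ (1-3\eta)c_i/(2p^*)]$ contains a multiple $\nu_i$ of $2^{-k_i}$, and $\nu_i\le c_i$. On each of these blocks choose any Boolean function of expectation $\nu_i$. Over all $i$, the expectations of the chosen functions add up to at least
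\[ \sum_i\Big(\frac{|J_i|}{k_i}-1\Big)\nu_i\ge(1-5\eta)\frac{\tau_0(a)}{2p^*}-\frac{a_1}\eta\ge\Big(1+\frac\eps8\Big)\ln\frac1{p^*}-\frac\mu{C\eta}\ge\ln\frac1{p^*}. \]
So their disjunction has expectation at least $\mu$. Add them one at a time, and let $f_0$ be the first disjunction with $\E[f_0]\ge\mu$. Then $\E[f_0]\le\mu+a_1$. If $j\in J_i$ lies in a block that was used, then
\[ \Inf_j[f_0]\le2\nu_i\cdot\frac{1-\E[f_0]}{1-\nu_i}\le\frac{(1-3\eta)c_i}{1-\eta}\le\frac{(1-3\eta)a_j}{(1-\eta)^2}\le(1-\eta)a_j . \]
All other variables have influence $0$.
\EPF

The theorems above cannot hold for monotone functions, since these satisfy $\sum_j\Inf_j[f]^2\le1$. If we ask only for upper bounds on the influences, as in \cite{KLSSS15}, then monotone functions suffice, and we can give a condition that is both necessary and sufficient up to a constant. For $s\ge0$, define
\[ T_s(a)\eqdef\sum_{j=s+1}^n\frac{a_j}{1+\max\{0,\ -\log(2^sa_j)\}},\qquad d_s(\mu)\eqdef\dist(\mu,\ 2^{-s}\mathbb Z). \]
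If $a_1\le1$, then $T_0(a)$ is the Talagrand sum. For $\mu=1/2$, only $d_0(\mu)$ is nonzero. We make no attempt to optimize the constant in the next theorem, and for $\mu=1/2$ it is larger than that of \cite{KLSSS15}.

\begin{thm}\label{thm:mono}
Let $\mu\in[0,1]$ be a multiple of $2^{-n}$, and let $a_1\ge\cdots\ge a_n>0$.
\begin{enumerate}[(i)]
\item If some Boolean function $f$ has $\E[f]=\mu$ and $\Inf_j[f]\le a_j$ for all $j$, then $T_s(a)\ge\frac K2d_s(\mu)$ for all $0\le s<n$.
\item If $T_s(a)\ge100\,d_s(\mu)$ for all $0\le s<n$, then some monotone Boolean function $f$ has $\E[f]=\mu$ and $\Inf_j[f]<a_j$ for all $j$.
\end{enumerate}
\end{thm}

\BPF
For (i), let $f_z$ be the restriction of $f$ obtained by setting the first $s$ variables to $z\in\{0,1\}^s$. For $j>s$, the average of $\Inf_j[f_z]$ over $z$ is at most $a_j$. In particular, $\Inf_j[f_z]\le\min\{1,2^sa_j\}$ for each $z$. By \eqref{eq:tal},
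\[ \sum_{j>s}\frac{\Inf_j[f_z]}{1+\max\{0,\ -\log(2^sa_j)\}}\ge K\cdot\Var[f_z]\ge\frac K2\dist(\E[f_z],\mathbb Z). \]
Average over $z$, and note that $\sum_z\dist(\E[f_z],\mathbb Z)\ge\dist(2^s\mu,\mathbb Z)=2^sd_s(\mu)$.

For (ii), put $b=a/4$. Then $T_s(b)\ge T_s(a)/12\ge8d_s(\mu)$ for all $s<n$. We show by induction on $n$ that any non-increasing positive sequence $b$ with $T_s(b)\ge8d_s(\mu)$ for all $s<n$ admits a monotone $f$ with $\E[f]=\mu$ and $\Inf_j[f]<4b_j$. If $\mu\in\{0,1\}$, as is the case when $n=0$, take a constant function. Otherwise, by passing to the dual function $1-f(1-x_1,\dots,1-x_n)$, we may assume that $0<\mu\le1/2$.

For $1\le t\le n$, let $\mu_t$ be the fractional part of $2^t\mu$. We have
\[ T_s(2^tb_{t+1},\dots,2^tb_n)=2^tT_{s+t}(b),\qquad d_s(\mu_t)=2^td_{s+t}(\mu). \]
So, by induction, there is a monotone function $f_t$ of $x_{t+1},\dots,x_n$ with $\E[f_t]=\mu_t$ and $\Inf_j[f_t]<4\cdot2^tb_j$. If $b_1\ge\mu$, take $f=x_1$ when $\mu=1/2$, and $f=x_1\wedge f_1$ otherwise. This is the recursion that defines Harper's lexicographic sets \cite{Har64}. It gives $\E[f]=\mu$, $\Inf_1[f]=2\mu<4b_1$, and $\Inf_j[f]<4b_j$ for $j>1$.

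Suppose that $b_1<\mu$. Claim~\ref{clm:tribes}, with $d=1$ and $\beta=\mu$, gives tribes $P_1,P_2,\dots$ of total weight at least $2\mu$. List them in non-increasing order of weight, and let
\[ g_k\eqdef\bigvee_{i=1}^k\bigwedge_{j\in P_i}x_j,\qquad g_0\eqdef0 . \]
Since $1-e^{-2\mu}>\mu$, there is a $k$ with $\E[g_{k-1}]\le\mu<\E[g_k]$. Let $t$ be the largest index in $P_1\cup\cdots\cup P_k$, and regard $g_{k-1}$ and $g_k$ as functions on $\{0,1\}^t$. Pass from $g_{k-1}^{-1}(1)$ to $g_k^{-1}(1)$ by adding points one at a time, in non-increasing order of Hamming weight. Every set along the way is closed upwards. Let $U$ be the one of size $\lfloor2^t\mu\rfloor$, and let $z$ be the next point added. Define $f$ to be $1$ if $(x_1,\dots,x_t)\in U$, to be $f_t(x_{t+1},\dots,x_n)$ if $(x_1,\dots,x_t)=z$, and to be $0$ otherwise.

Then $f$ is monotone and $\E[f]=\mu$. For $j>t$, we have $\Inf_j[f]=2^{-t}\Inf_j[f_t]<4b_j$. For $j\le t$, the functions $f$ and $g_{k-1}$ differ on a set of measure $\mu-\E[g_{k-1}]<\omega_{P_k}\le b_t\le b_j$. Hence $\Inf_j[f]<\Inf_j[g_{k-1}]+2b_j\le4b_j$.
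\EPF

Finally, part (i) explains the role of (A2). Let $\mu$ be the multiple of $2^{-n}$ nearest to $1/3$, so that $d_s(\mu)\ge2^{-s}/6$ for all $s<n$. For sequences bounded by $1$ we have $T_s(a)\le(s+1)\tau_s(a)$. So the ordered influences $a$ of \emph{every} Boolean function with this expectation satisfy
\[ \tau_s(a)\ge\frac{K\,2^{-s}}{12(s+1)}\qquad\text{for all }0\le s<n . \]
For this $\mu$, therefore, (A2) is necessary up to a factor polynomial in $s$.

\end{document}
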